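\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\HS}{\mathrm{HS}}

\title{Equal Turns:\\ The Optimal Subsampling Scheme for Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private SGD gains privacy from the randomness of its batches. Recent work asks which way of drawing batches is best, and gives asymptotic evidence for balanced sampling, which places each example in a fixed number of uniformly random steps. We prove that balanced sampling is exactly optimal, at finite noise, among all data-independent samplers with the same expected number of gradient evaluations. For R\'enyi privacy, this holds at every noise level and every order $\alpha\ge2$, and it can fail at every order below $2$. For $(\eps,\delta)$-privacy, it holds at every noise level once $\delta$ is below an explicit threshold, and some such threshold is necessary. The proofs adapt the mixture dominance condition from performative prediction: we freeze the best attack on balanced sampling and show that randomizing the number of participations can only help that attack.
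\end{abstract}

\section{Introduction}

Private models are usually trained with DP-SGD, which adds Gaussian noise to sums of clipped gradients over random batches \cite{abadi}. The random batches reduce computation. They also improve privacy, since an observer does not know which steps used a given example. The way batches are drawn therefore determines how much noise a privacy target requires.

The standard choice is \emph{Poisson sampling}, in which each example joins each of the $T$ batches independently with probability $q$. Independence across steps makes this scheme easy to analyze. It also makes participation uneven, since some examples are used more often than the average $k=qT$. An alternative is \emph{balanced sampling}, also called random allocation or balanced iteration subsampling, in which each example joins a uniformly random set of exactly $k$ batches \cite{feldman,dong25}.

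Dong and \"Ozg\"ur \cite{dong26} recently asked which subsampling scheme is optimal for DP-SGD, and made the case for balanced sampling through an analysis that is asymptotic in the noise level. To our knowledge, the question has remained open at finite noise. The difficulty is that a scheme is an arbitrary distribution on $\{0,1\}^T$. Its privacy is that of a Gaussian mixture with up to $2^T$ components, and it does not decompose across steps.

\subsection{Our Contributions}

We compare balanced sampling with every data-independent sampler that uses the average example $k$ times in expectation. Competitors may correlate different steps and different examples. They include Poisson sampling, shuffling, and batches of fixed size. Our first result answers the question for R\'enyi privacy.

\begin{theorem}[Informal]
For all $T$, $k$, noise levels $\sigma$, and real orders $\alpha\ge2$, balanced sampling has the best R\'enyi privacy of any sampler. The statement is false for every $\alpha\in(1,2)$.
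\end{theorem}

Conversions from R\'enyi privacy to $(\eps,\delta)$-privacy are lossy, so this does not yet identify the sampler that needs the least noise. Our second result treats $(\eps,\delta)$-privacy directly.

\begin{theorem}[Informal]
Suppose the noise is calibrated so that balanced sampling is exactly $(\eps,\delta)$-private. No sampler does better, provided that
\[
\delta\,\big(\eps+\log(1/\delta)+1\big)\ \lesssim\ \theta\cdot\min\{q,\eps\}.
\]
Here $\theta>0$ is an explicit function of $T$, $k$ and $\sigma$, which is at least $e^{-O(1+\eps)}$ when $\sigma\ge1$.
\end{theorem}

The conclusion is exact, with no loss in $\eps$, $\delta$ or $\sigma$. The hypothesis holds, for instance, with $10^4$ steps, $q=0.01$, $\eps=2$ and $\delta=10^{-6}$. We also show that balanced sampling is suboptimal whenever $\delta>q$, and that no upper bound on $\delta$ in terms of $q$ alone guarantees optimality.

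Both results use an idea of Miller, Perdomo and Zrnic \cite{miller}. They study risks in which a parameter determines both the loss and the data distribution $\cD(\cdot)$. They decouple these two roles and impose \emph{mixture dominance}: with the loss held fixed, the distribution at an averaged parameter has no larger risk than the corresponding mixture of distributions. A sampler likewise determines both the output distribution and the best attack on it. Taking the parameter to be the number of participations, we show that balanced sampling is optimal exactly when mixture dominance holds for its own best attack.

\subsection{Related Work}

The closest work is that of Dong and \"Ozg\"ur \cite{dong26}, who pose the problem and identify balanced sampling as the candidate. They also observe that it agrees with Poisson sampling to first order as $\sigma\to\infty$. Approximate bounds therefore cannot be expected to rank the two.

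The case $k=1$, known as balls-and-bins sampling, was analyzed by Chua et al.\ \cite{chua} and Choquette-Choo et al.\ \cite{choquette}. They reduce its privacy to that of a Gaussian mixture, and the former show that it improves on Poisson sampling for sufficiently large $\eps$. Feldman and Shenfeld \cite{feldman} bound the privacy of balanced sampling by that of Poisson sampling at rate $(1+o(1))k/T$. Dong, Chen and \"Ozg\"ur \cite{dong25} give R\'enyi bounds, and van Dijk and Ertan \cite{vandijk} bound trade-off functions for random allocation. These results concern particular samplers, whereas ours hold against all samplers. A separate line of work varies the batch size within Poisson sampling \cite{raisa}. We hold the budget fixed and vary the scheme.

Our tools come from stochastic orders \cite{shaked} and Gaussian geometry. Miller et al.\ verify mixture dominance for location-scale families through the convex order. That order is not available here, and we use supermodularity in its place. We also use Ehrhard's inequality \cite{ehrhard} to describe the law of a convex function of a Gaussian vector, as in \cite{kwapien,paouris}. Along the way we show that one of the two directions of the privacy comparison always dominates the other. For Poisson sampling, this was conjectured by Lebeda et al.\ \cite{lebeda}.

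\subsection{Additional Preliminaries}

Fix integers $1\le k<T$ and a noise multiplier $\sigma>0$. Put $q=k/T$ and $s=1/\sigma$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

A \emph{sampler} $\cM$ draws participation vectors $S^1,\dots,S^n\in\{0,1\}^T$, independently of the data and the noise. It has \emph{budget} $k$ if $\E\sum_i|S^i|=nk$, where $|S|=\sum_tS_t$. On data $z_1,\dots,z_n$, DP-SGD releases
\[
G_t=\sum_{i=1}^nS^i_t\,g_t(z_i;G_1,\dots,G_{t-1})+\sigma N_t,\qquad t=1,\dots,T,
\]
where the $N_t$ are independent standard Gaussian vectors and $\|g_t\|_2\le1$. Two datasets are adjacent if one is obtained from the other by replacing an example with a null example, whose gradient is zero. In balanced sampling, the $S^i$ are independent copies of a vector $B$ that is uniform on $\mathcal B=\{b\in\{0,1\}^T:|b|=k\}$.

For $\eps\ge0$ and $\alpha>1$, the hockey-stick and R\'enyi divergences are
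\[
\HS_\eps(P\|Q)=\E_Q\Big(\frac{dP}{dQ}-e^\eps\Big)_+=\sup_A\,\big(P(A)-e^\eps Q(A)\big),\qquad
D_\alpha(P\|Q)=\frac{\log\E_Q(dP/dQ)^\alpha}{\alpha-1}.
\]
Let $\delta_\cM(\eps,\sigma)$ and $\rho_\cM(\alpha,\sigma)$ be their respective suprema over the output laws for all gradient maps and all ordered pairs of adjacent datasets. The noise required by $\cM$ is $\sigma_\cM(\eps,\delta)=\inf\{\sigma:\delta_\cM(\eps,\sigma)\le\delta\}$. The subscript $\bal$ refers to balanced sampling.

For $x\in\R^T$, let $\gamma_x=\cN(sx,I_T)$. For a random $S\in\{0,1\}^T$, let $P_S=\E\gamma_S$, and let $Q=\gamma_0$. Then
\[
L_S(y):=\frac{dP_S}{dQ}(y)=\E_S\prod_{t}W_t^{S_t},\qquad W_t=e^{sy_t-s^2/2}.
\]
We abbreviate $L=L_B$ and $f=\log L$. The next proposition reduces privacy to the pair $(P_S,Q)$. Reductions of this kind appear in \cite{chua,choquette,dong25}. The additional point here is that only one direction of each divergence is needed.

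\begin{proposition}\label{prop:reduce}
Let $S$ be the participation vector of any one example under $\cM$. Then
\[
\delta_\cM(\eps,\sigma)\ge\HS_\eps(P_S\|Q),\qquad \rho_\cM(\alpha,\sigma)\ge D_\alpha(P_S\|Q).
\]
Both are equalities if the participation vectors are i.i.d.
\end{proposition}

Under any sampler with budget $k$, some example has $\E|S|\ge k$. It therefore suffices to compare $B$ with random vectors that satisfy this inequality. Proofs omitted from the main text are in Appendix~\ref{app:proofs}.

\section{Contrasting Even and Uneven Participation}

Both privacy measures are increasing functions of $\E_Q\chi(L_S)$, for the convex function $\chi(r)=r^\alpha$ or $\chi(r)=(r-e^\eps)_+$. We call $\ell=\chi'(L)$ the \emph{frozen attack}. In the second case it is the likelihood ratio test $\one\{f>\eps\}$ against balanced sampling.

Let $\cD(j)$ be the mixture $P_S$ for a uniformly random $S$ of size $j$, and let $\one_{[j]}$ be the indicator vector of the first $j$ steps. Define
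\[
R(x)=\E_{\gamma_x}\ell,\qquad u(j)=R(\one_{[j]})=\E_{\cD(j)}\ell.
\]
The last equality holds because $\ell$ is symmetric in its coordinates. In this setting, mixture dominance at $k$ reads
\begin{equation}\label{md}
u(k)\le\E\,u(J)\quad\text{for every random $J\in\{0,\dots,T\}$ with $\E J\ge k$.}\tag{MD}
\end{equation}

\begin{lemma}\label{lem:freeze}
For every $S$,
\[
\E_Q\chi(L_S)-\E_Q\chi(L)\ \ge\ \E\,u(|S|)-u(k).
\]
If the right side is negative, then for small $\eta>0$, using $S$ with probability $\eta$ and $B$ otherwise gives a strictly smaller divergence than $B$.
\end{lemma}

\begin{proof}
Convexity gives $\chi(L_S)-\chi(L)\ge\ell\cdot(L_S-L)$. By symmetry, $\E_Q[\ell L_S]=\E R(S)=\E u(|S|)$, which proves the inequality. Since $L$ has no atoms, dominated convergence shows that its right side is also the derivative of $\E_Q\chi(L+\eta(L_S-L))$ at $\eta=0$.
\end{proof}

The optimization over distributions on $\{0,1\}^T$ thus becomes a question about the sequence $u(0),\dots,u(T)$. Condition \eqref{md} can fail, in which case uneven participation improves privacy.

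\begin{proposition}\label{prop:fail}
Some sampler with budget $k$ is strictly more private than balanced sampling in each of the following cases.
\begin{enumerate}
\item[(a)] In R\'enyi privacy of order $\alpha\in(1,2)$, for $k=1$ and all $T$ and $\sigma$.
\item[(b)] In $(\eps,\delta)$-privacy, whenever $\delta_\bal(\eps,\sigma)>q$.
\item[(c)] In $(\eps,\delta)$-privacy, for $k=1$, any $T$ and any $p\in(0,1)$, along a sequence of pairs $(\eps,\sigma)$ with $\delta_\bal(\eps,\sigma)\to p$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (b), let each example independently join all batches with probability $q$, and none otherwise. Adjacent datasets then give outputs within total variation distance $q$.

For (a) and (c), we show that $u(0)+u(2)<2u(1)$. Lemma~\ref{lem:freeze}, with $|S|$ uniform on $\{0,2\}$, and Proposition~\ref{prop:reduce} then give the claim. When $k=1$ we have $L=\frac1T\sum_tW_t$. In (a), $\ell=\alpha L^{\alpha-1}$ has $\partial_1\partial_2\ell<0$, so
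\[
u(2)-2u(1)+u(0)=R(\mathbf e_1+\mathbf e_2)-R(\mathbf e_1)-R(\mathbf e_2)+R(0)<0.
\]
In (c), write $p=\Phi(-z)$, set $\eps=s^2/2+sz$, and let $s\to\infty$. The function $f$ is within $\log T$ of $\max_t\log W_t$. At $y=s\one_{[j]}+Z$, with $Z$ standard Gaussian, $(f-\eps)/s$ therefore tends to $\max_{t\le j}Z_t-z$, or to $-\infty$ if $j=0$. Hence $u(j)\to1-(1-p)^j$, which is strictly concave in $j$. Also $\delta_\bal=\E_{P_B}(1-e^{\eps-f})_+\to p$.
\end{proof}

The attack in (a) is a convex function of $y$. So $\cD(1)$ is not dominated by $\frac12\cD(0)+\frac12\cD(2)$ in the convex order, and convexity of the attack cannot by itself give \eqref{md}.

\section{Optimality for R\'enyi Privacy}

The property we need is \emph{supermodularity}: participation in one step should make participation in another more useful to the attacker. Indeed, by symmetry of $R$,
\begin{equation}\label{eq:second}
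u(j+2)-2u(j+1)+u(j)=\int_0^1\!\!\int_0^1\partial_{j+1}\partial_{j+2}R\big(\one_{[j]}+a\mathbf e_{j+1}+a'\mathbf e_{j+2}\big)\,da\,da'.
\end{equation}
Nonnegative mixed derivatives thus make $u$ convex. The R\'enyi attack has this property once $\alpha\ge2$.

\begin{theorem}\label{thm:renyi}
Let $\alpha\ge2$ and $\sigma>0$. If $\E|S|\ge k$, then $D_\alpha(P_S\|Q)\ge D_\alpha(P_B\|Q)$, with equality only if $S$ has the law of $B$. Consequently, every sampler $\cM$ with budget $k$ satisfies
\[
\rho_\cM(\alpha,\sigma)\ge\rho_\bal(\alpha,\sigma).
\]
\end{theorem}

By Proposition~\ref{prop:fail}(a), the threshold $2$ cannot be lowered.

\begin{example}
Taking $\cM$ to be Poisson sampling gives, for all real $\alpha\ge2$,
\[
\rho_\bal(\alpha,\sigma)<T\cdot D_\alpha\big((1-q)\cN(0,\sigma^2)+q\,\cN(1,\sigma^2)\ \big\|\ \cN(0,\sigma^2)\big).
\]
The right side is what standard R\'enyi accountants compute \cite{abadi,mironov}. Any guarantee they certify from orders $\alpha\ge2$ therefore holds, unchanged, for balanced sampling. At integer orders, the non-strict form of this particular comparison also follows from negative association of the coordinates of $B$.
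\end{example}

\section{Optimality for Approximate Privacy}

The attack $\one\{f>\eps\}$ is not supermodular. We show that its success probability $R(x)$ is nevertheless supermodular wherever it is small. To say how small, define
\begin{equation}\label{eq:theta}
\tau=\frac{q\sqrt T}{\sigma},\qquad
\nu=\tau\sigma^2\big(e^{3/\sigma^2}-e^{1/\sigma^2}\big),\qquad
\theta=\max\Big\{\Phi(\tau)-\tfrac25\nu,\ \ \Phi(-1-3\nu),\ \ \Phi\big(-\tfrac{2\sqrt k}{\sigma}\big)\Big\}.
\end{equation}
Here $\tau$ is the signal-to-noise ratio of the summed outputs: $\sum_ty_t/\sqrt T$ has law $\cN(\tau,1)$ under $P_B$ and $\cN(0,1)$ under $Q$. For large $\sigma$ we have $\nu\approx2\tau$.

\begin{theorem}\label{thm:approx}
Let $\eps,\sigma>0$ and $\delta=\delta_\bal(\eps,\sigma)$. Suppose that
\begin{equation}\label{eq:cond}
\delta\,\Big(3\eps+2\log\frac1\delta+4\Big)\Big(\frac1\eps+\frac1q\Big)\le\theta.
\end{equation}
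Then every sampler $\cM$ with budget $k$ has $\delta_\cM(\eps,\sigma)\ge\delta$. Moreover, for any target $(\eps,\delta)$ such that \eqref{eq:cond} holds strictly at $\sigma=\sigma_\bal(\eps,\delta)$, we have $\sigma_\cM(\eps,\delta)\ge\sigma_\bal(\eps,\delta)$.
\end{theorem}

The proof has three steps. First, each derivative of $R$ can be written as an average over Gaussians shifted by an independent copy of $B$. The sign of a mixed derivative then depends on the slope of the density of $f$ after two such shifts, which Ehrhard's inequality controls. Second, we bound the effect of these shifts, and conclude that $u$ is convex for as long as it stays below $\theta$. Third, \eqref{eq:cond} keeps the tangent line to $u$ at $k$ below $\theta$ up to $j=T$. That line therefore lies below $u$ everywhere, which gives \eqref{md}.

\begin{example}
The hypothesis can be checked without computing $\sigma_\bal$. Data processing, applied to the summed outputs, gives
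\begin{equation}\label{eq:sum}
\delta_\bal(\eps,\sigma)\ge\HS_\eps\big(\cN(\tau,1)\,\|\,\cN(0,1)\big)=\Phi\Big(\frac\tau2-\frac\eps\tau\Big)-e^\eps\,\Phi\Big(-\frac\tau2-\frac\eps\tau\Big),
\end{equation}
and hence a lower bound on $\sigma_\bal$. For fixed $q$ and $T$ we have $d\nu/d\tau\ge2$, so $\Phi(\tau)-\frac25\nu$ increases with $\sigma$. With $T=10^4$ and $\delta=10^{-6}$, this yields the following bounds.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\eps$ & $q$ & $\sigma_\bal$ & left side of \eqref{eq:cond} & $\theta$\\
\midrule
$1$ & $0.01$ & $\ge4$ & $\le0.0035$ & $\ge0.37$\\
$2$ & $0.01$ & $\ge2.2$ & $\le0.0038$ & $\ge0.12$\\
$4$ & $0.1$ & $\ge11$ & $\le0.0005$ & $\ge0.07$\\
\bottomrule
\end{tabular}
\end{center}
In each row, no sampler meets the privacy target with less noise than balanced sampling.
\end{example}

At the price of worse constants, the hypothesis can be stated without reference to $\theta$.

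\begin{corollary}\label{cor:noise}
Let $\cM$ have budget $k$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] For every $\sigma_0>0$ there is a constant $C$, depending only on $\sigma_0$, such that
\[
\delta\le\min\{q,\eps\}^2\,e^{-C(1+\eps)}\quad\Longrightarrow\quad\sigma_\bal(\eps,\delta)\le\max\{\sigma_0,\sigma_\cM(\eps,\delta)\}.
\]
\item[(b)] There is a universal constant $C$ such that
\[
\delta\le\Big(\min\{1,\eps\}\,e^{-1-\eps}\big/\tbinom Tk\Big)^{C}\quad\Longrightarrow\quad\sigma_\bal(\eps,\delta)\le\sigma_\cM(\eps,\delta).
\]
\end{enumerate}
\end{corollary}

For a given sampling rate, the condition in (a) does not depend on the number of steps. Part (b) allows arbitrarily small noise. For balls-and-bins sampling at fixed $\eps$, it asks only that $\delta$ be polynomially small in $T$.

\section{Discussion and Future Work}

A single sampler minimizes the R\'enyi divergence at all orders $\alpha\ge2$ and all noise levels. The same sampler minimizes $\delta$ under \eqref{eq:cond}. In these regimes, no other data-independent way of forming batches can improve the worst-case privacy of DP-SGD at the same computational cost.

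Condition \eqref{eq:cond} is sufficient, and we do not claim that it is sharp. It is most conservative when $\sigma$ is near or below $1$ and $k$ is large. There our proof pays for the largest possible overlap between the two shifts, although typical overlaps are much smaller. Lemma~\ref{lem:freeze} reduces any remaining case to a property of $T+1$ numbers, but an explicit description of the full region of optimality is open.

Our arguments also rely on symmetry across steps. That symmetry is lost when the noise is correlated over time, as in matrix mechanisms \cite{choquette,dongganesh}. Finding the optimal sampler for a given noise correlation is a natural next problem.

\appendix

\section{Background on Gaussian and Symmetric Inequalities}

Throughout the appendices, $Z\sim\cN(0,I_T)$ and $N\sim\cN(0,1)$. We use three classical facts.
\begin{itemize}
\item \emph{Ehrhard's inequality} \cite{ehrhard}. For convex sets $A,A'\subseteq\R^T$ with $Q$-measure in $(0,1)$ and $\lambda\in[0,1]$,
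\[
\Phi^{-1}\big(Q(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(Q(A))+(1-\lambda)\Phi^{-1}(Q(A')).
\]
\item \emph{The Gaussian shift inequality}, which follows from the Neyman--Pearson lemma. For measurable $A$ with $0<Q(A)<1$, the map $x\mapsto\Phi^{-1}(\gamma_x(A))$ is $s$-Lipschitz.
\item \emph{The inequalities of Newton and Maclaurin} \cite{hlp}. The elementary symmetric polynomials of positive numbers satisfy $e_{k-1}^2\ge e_{k-2}e_k$. The averages $L_j=e_j(W)/\binom Tj$ satisfy $L_{k-1}\ge L_k^{1-1/k}$.
\end{itemize}
Note that $L_j$ is the density of $\cD(j)$ with respect to $Q$, and that $L=L_k$.

\begin{lemma}\label{lem:oned}
If $S$ is not almost surely zero, there is a strictly increasing convex $g:\R\to\R$ such that $\log L_S(Z)$ has the law of $g(N)$.
\end{lemma}

\begin{proof}
The function $\log L_S$ is convex, and it increases strictly to infinity along the direction $\one$. Hence $\log L_S(Z)$ has no atoms and is unbounded above. By Ehrhard's inequality, $c\mapsto\Phi^{-1}(Q(\log L_S\le c))$ is concave on $(\inf\log L_S,\infty)$. It tends to $-\infty$ and $+\infty$ at the two ends, so it is an increasing bijection onto $\R$. Let $g$ be its inverse.
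\end{proof}

\begin{lemma}\label{lem:direction}
For all $S$, $\eps\ge0$ and $\alpha>1$, we have $\HS_\eps(Q\|P_S)\le\HS_\eps(P_S\|Q)$ and $D_\alpha(Q\|P_S)\le D_\alpha(P_S\|Q)$.
\end{lemma}

\begin{proof}
The case $S=0$ is trivial. The divergences depend only on the law of $L_S$ under $Q$. By Lemma~\ref{lem:oned}, we may replace $Q$ by $\cN(0,1)$, and $P_S$ by the law with density $p=e^g\varphi$ and distribution function $F$.

We first show that $m(t)=t-\Phi^{-1}(F(t))$ is nondecreasing. This is a one-dimensional form of Caffarelli's contraction theorem \cite{caffarelli}. Fix $t$ and a subgradient $a$ of $g$ at $t$. Then $p(y)\ge K\varphi(y-a)$ for some $K>0$, with equality at $y=t$. It follows that $K\le1$ and that $F(t)=K\Phi(t-a)+(1-K)r$ for some $r\in[0,1]$. The function $I=\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $I(F(t))\ge K\varphi(t-a)=p(t)$. Thus $m'(t)=1-p(t)/I(F(t))\ge0$.

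If $\HS_\eps(Q\|P_S)>0$, it is attained on a half-line $(-\infty,t)$. It then equals $1-\beta_0-e^\eps\beta_1$, where $\beta_0=\Phi(-t)$ and $\beta_1=\Phi(t-m(t))$. If $\beta_0\le\beta_1$, the set $(t,\infty)$ gives
\[
\HS_\eps(P_S\|Q)\ge1-\beta_1-e^\eps\beta_0\ge1-\beta_0-e^\eps\beta_1.
\]
If $\beta_0>\beta_1$, then $t'=m(t)-t$ exceeds $t$. Hence $F(t')\le\Phi(t'-m(t))=\beta_0$, while $\Phi(-t')=\beta_1$. The set $(t',\infty)$ gives the same bound.

For the second claim, let $\delta^+(r)=\HS_{\log r}(P_S\|Q)$ and $\delta^-(r)=\HS_{\log r}(Q\|P_S)$. Taylor's formula with integral remainder gives
\[
e^{(\alpha-1)D_\alpha(P_S\|Q)}=1+\alpha(\alpha-1)\int_1^\infty\big(r^{\alpha-2}\delta^+(r)+r^{-\alpha-1}\delta^-(r)\big)\,dr.
\]
The reverse divergence satisfies the same formula with $\delta^+$ and $\delta^-$ exchanged. The two integrands differ by $(r^{\alpha-2}-r^{-\alpha-1})(\delta^+-\delta^-)\ge0$.
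\end{proof}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Reduction to a Gaussian Mixture}

\paragraph{Proof of Proposition~\ref{prop:reduce}.}
Give the chosen example the scalar gradient $1$ at every step, and give all other examples gradient $0$. After scaling by $s$, the output has law $P_S$. When the example is replaced by the null example, it has law $Q$. This proves both inequalities.

Now suppose the participation vectors are i.i.d. Fix any gradient maps and any example $z_i$, and work under the law in which $z_i$ has been replaced by the null example. Let $\mathcal G$ be generated by the transcript and the other examples' participation vectors. On $\mathcal G$, the likelihood ratio of the law with $z_i$ present is
\[
\E_S\prod_t(W_t')^{S_t},\qquad W_t'=\exp\big(s\langle g_t,N_t\rangle-s^2\|g_t\|_2^2/2\big),
\]
where $g_t=g_t(z_i;G_1,\dots,G_{t-1})$. Take fresh independent standard normals $\xi_t$, put $r_t=s(1-\|g_t\|_2^2)^{1/2}$, and define $\widetilde W_t=W_t'\exp(r_t\xi_t-r_t^2/2)$. Given the past, $\log\widetilde W_t\sim\cN(-s^2/2,s^2)$. So $\widetilde L=\E_S\prod_t\widetilde W_t^{S_t}$ has the law of $L_S(Z)$.

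Given $\mathcal G$, the added factors are independent with mean one. The likelihood ratio on $\mathcal G$ is therefore $\E[\widetilde L\mid\mathcal G]$, and that of the transcript alone is $L'=\E[\widetilde L\mid G_1,\dots,G_T]$. By Jensen's inequality, $\E\chi(L')\le\E_Q\chi(L_S)$ for every convex $\chi$. Apply this to $(r-e^\eps)_+$, $(1-e^\eps r)_+$, $r^\alpha$ and $r^{1-\alpha}$. Each direction of each divergence is then bounded by the same direction for $(P_S,Q)$. Lemma~\ref{lem:direction} completes the proof. \qed

\subsection{Optimality for R\'enyi Privacy}

\paragraph{Proof of Theorem~\ref{thm:renyi}.}
The function $L$ is a positive combination of exponentials $e^{s\langle b,y\rangle}$ with $b\ge0$, so all of its partial derivatives are nonnegative. For $\alpha\ge2$,
\[
\partial_t\partial_{t'}L^{\alpha-1}=(\alpha-1)L^{\alpha-2}\,\partial_t\partial_{t'}L+(\alpha-1)(\alpha-2)L^{\alpha-3}\,\partial_tL\,\partial_{t'}L\ \ge\ 0.
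\]
These derivatives grow at most exponentially, so we may differentiate $R(x)=\alpha\E L(sx+Z)^{\alpha-1}$ under the expectation. By \eqref{eq:second}, $u$ is convex. It is also nondecreasing, so Jensen's inequality gives \eqref{md}. Lemma~\ref{lem:freeze} then gives $D_\alpha(P_S\|Q)\ge D_\alpha(P_B\|Q)$.

Since $r^\alpha$ is strictly convex, equality forces $L_S=L$. Distinct exponentials are linearly independent, so $S$ then has the law of $B$. The statement about samplers follows from Proposition~\ref{prop:reduce}. \qed

\subsection{Optimality for Approximate Privacy}

The function $f$ is convex, symmetric and increasing, and it has bounded derivatives of every positive order. Because $|B|=k$, it satisfies $f(y+a\one)=f(y)+ksa$. Write $Z=\xi\one/\sqrt T+Z^\perp$, where $\xi\sim\cN(0,1)$ is independent of $Z^\perp$. Then
\begin{equation}\label{eq:split}
f(sx+Z)=\tau\xi+f(sx+Z^\perp),\qquad R(x,c):=\gamma_x(f>c)=\E\,\Phi\Big(\frac{f(sx+Z^\perp)-c}{\tau}\Big).
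\end{equation}
Thus $R(x,c)$ is smooth, lies in $(0,1)$, and is increasing in $x$. We have $R(x)=R(x,\eps)$. Let $d_x(c)=-\partial_cR(x,c)$ be the density of $f$ under $\gamma_x$, and let $h_x(c)=-\Phi^{-1}(R(x,c))$.

By Ehrhard's inequality, $h_x$ is concave. By the shift inequality, $h_x(c)$ is $s$-Lipschitz in $x$. Raising $c$ by $a$ has the same effect as lowering $x$ by $a\one/(ks^2)$, so
\begin{equation}\label{eq:slope}
0<h_x'(c)\le\frac{s\sqrt T}{ks^2}=\frac1\tau.
\end{equation}
Finally, completing the square shows that, for $b\in\mathcal B$,
\begin{equation}\label{eq:tilt}
\Big(\prod_tW_t^{b_t}\Big)\,d\gamma_x=e^{s^2\langle b,x\rangle}\,d\gamma_{x+b}.
\end{equation}
We prove four lemmas and then combine them.

\begin{lemma}\label{lem:density}
If $R(x)\le\Phi(\tau)$, then $d_x'(c)\le d_x(c)$ for all $c\ge\eps$.
\end{lemma}

\begin{proof}
We have $d_x=\varphi(h_x)h_x'$ and $h_x''\le0$, so $d_x'\le-h_xh_x'd_x$. For $c\ge\eps$ we have $h_x(c)\ge h_x(\eps)\ge-\tau$. By \eqref{eq:slope}, $-h_xh_x'\le1$ there.
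\end{proof}

\begin{lemma}\label{lem:shift}
If $x\in[0,1]^T$ and $R(x)\le\theta$, then $R(x+b+b')\le\Phi(\tau)$ for all $b,b'\in\mathcal B$.
\end{lemma}

\begin{proof}
Put $v=b+b'$ and $\Gamma=f(sx+sv+Z)-f(sx+Z)$. Then $\Gamma\ge0$, and $\Gamma$ depends only on $Z^\perp$. We first show that $\E\Gamma\le\tau\nu$.

Write $\partial_tf=sp_t$, where
\[
p_t=\frac{W_t\kappa_t}{1+W_t\kappa_t},\qquad\kappa_t=\frac{e_{k-1}(W_{-t})}{e_k(W_{-t})}.
\]
The derivative of $\kappa_t$ in another weight $W_{t'}$ has the sign of $e_{k-2}e_k-e_{k-1}^2$, evaluated at the remaining $T-2$ weights. This is nonpositive by Newton's inequality. Also, multiplying $W_t$ by a factor $\lambda\ge1$ multiplies $p_t$ by at most $\lambda$. Hence $p_t(sw+Z)\le e^{s^2w_t}p_t(Z)$ for every $w\ge0$. Since $\sum_tp_t=k$, symmetry gives $\E p_t(Z)=q$. Therefore
\[
\E\Gamma=\int_0^1s^2\sum_tv_t\,\E p_t\big(s(x+av)+Z\big)\,da
\le q\sum_te^{s^2x_t}\big(e^{s^2v_t}-1\big)
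\le qk\,e^{s^2}\big(e^{2s^2}-1\big)=\tau\nu.
\]
The last inequality uses $e^{s^2v_t}-1\le\frac{v_t}2(e^{2s^2}-1)$ for $v_t\in[0,2]$, and $\sum_tv_t=2k$.

We now treat the three terms in the definition \eqref{eq:theta} of $\theta$.
\begin{itemize}
\item Suppose $R(x)\le\Phi(\tau)-\frac25\nu$. By \eqref{eq:split}, $R(x+v)-R(x)\le\E\Gamma/(\tau\sqrt{2\pi})\le\frac25\nu$.
\item Suppose $R(x)\le\Phi(-1-3\nu)$. By \eqref{eq:slope}, $h_x(\eps-3\tau\nu)\ge1$. Markov's inequality then gives $R(x+v)\le\Phi(-1)+\Pr(\Gamma>3\tau\nu)\le\Phi(-1)+\frac13<\frac12$.
\item Suppose $R(x)\le\Phi(-2s\sqrt k)$. Since $\|v\|_2\le2\sqrt k$, the shift inequality gives $R(x+v)\le\frac12$.
\end{itemize}
In each case $R(x+v)\le\Phi(\tau)$.
\end{proof}

\begin{lemma}\label{lem:super}
If $x\in[0,1]^T$ and $R(x)\le\theta$, then $\partial_t\partial_{t'}R(x)\ge0$ for all $t,t'$.
\end{lemma}

\begin{proof}
First consider any $x\in\R^T$. The function $\partial_tf$ is constant along the direction $\one$. Differentiating \eqref{eq:split} therefore shows that $c\mapsto\partial_tR(x,c)$ is the continuous density of the measure $A\mapsto s\,\E_{\gamma_x}[\partial_tf\cdot\one\{f\in A\}]$. Since $\partial_tf=se^{-f}\,\E_B[B_t\prod_iW_i^{B_i}]$, identity \eqref{eq:tilt} gives
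\begin{equation}\label{eq:first}
\partial_tR(x,c)=s^2e^{-c}\,\E_B\big[B_t\,e^{s^2\langle B,x\rangle}\,d_{x+B}(c)\big].
\end{equation}
Differentiating in $c$, we obtain
\begin{equation}\label{eq:dens}
\frac{\partial}{\partial x_t}d_x(c)=s^2e^{-c}\,\E_B\big[B_t\,e^{s^2\langle B,x\rangle}\big(d_{x+B}(c)-d'_{x+B}(c)\big)\big].
\end{equation}

Now let $x$ satisfy the hypothesis, and fix $b\in\mathcal B$. By Lemmas~\ref{lem:shift} and~\ref{lem:density}, $d'_{x+b+b'}(\eps)\le d_{x+b+b'}(\eps)$ for all $b'\in\mathcal B$. Applying \eqref{eq:dens} at the point $x+b$ shows that $\partial d_{x+b}(\eps)/\partial x_{t'}\ge0$. At $c=\eps$, every factor inside the expectation in \eqref{eq:first} is thus nonnegative and has a nonnegative derivative in $x_{t'}$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $\Delta=u(k)-u(k-1)$. If \eqref{eq:cond} holds, then $u(k)+(T-k)\Delta\le\theta$.
\end{lemma}

\begin{proof}
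Put $M=3\eps+2\log(1/\delta)+2$. We first show that
\begin{equation}\label{eq:uk}
\eps\,u(k)\le\delta M.
\end{equation}
Take $g$ from Lemma~\ref{lem:oned} for $S=B$. By Jensen's inequality, $g(0)\le\E g(N)\le\log\E e^{g(N)}=0$. So $g(z)=\eps$ for some $z>0$, and convexity gives $g(y)\ge\eps+\eps(y-z)/z$ for $y\ge z$. Hence
\[
\delta=\E\big(e^{g(N)}-e^\eps\big)_+\ \ge\ \frac{\eps e^\eps}{z}\,\E(N-z)_+\ \ge\ \frac{\eps e^\eps\,\Phi(-z)}{z^2+2}.
\]
The last step uses the identity $(z^2+2)\E(N-z)_+-z\Phi(-z)=\E(N-z)_+^3\ge0$. If $z^2\le2\eps+2\log(1/\delta)$, we get $\eps e^\eps\Phi(-z)\le\delta(M-\eps)$. Otherwise $e^\eps\Phi(-z)\le e^{\eps-z^2/2}\le\delta$, and the same bound holds. Since $u(k)=\delta+e^\eps\Phi(-z)$, this proves \eqref{eq:uk}. In particular, $u(k)\le\theta$.

Next we bound the overshoot of $f$ beyond $\eps$. Fix $b\in\mathcal B$. By symmetry, $f$ has the same law under $P_B$ as under $\gamma_b$. Two applications of \eqref{eq:tilt} show that $e^{2c}d_b(c)$ is a positive combination of the densities $d_{b+b'+b''}(c)$ with $b',b''\in\mathcal B$. Since $R(b)=u(k)\le\theta$, Lemmas~\ref{lem:shift} and~\ref{lem:density} imply that $e^cd_b(c)$ is nonincreasing on $[\eps,\infty)$. The same then holds for $e^cR(b,c)=\int_0^\infty e^cd_b(c+a)\,da$.

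The functions $e^{-a}$ and $e^aR(b,\eps+a)$ are both nonincreasing in $a\ge0$. They are therefore nonnegatively correlated under the probability measure $e^{-a}da$, which gives
\[
\delta=\E_{P_B}(1-e^{\eps-f})_+=\int_0^\infty e^{-a}R(b,\eps+a)\,da\ \ge\ \frac12\int_0^\infty R(b,\eps+a)\,da=\frac12\E_{P_B}(f-\eps)_+.
\]
Maclaurin's inequality now yields
\[
\Delta=\E_Q\big[(L_k-L_{k-1})\one\{f>\eps\}\big]\le\E_{P_B}\big[(1-e^{-f/k})\one\{f>\eps\}\big]\le\frac{\eps u(k)+2\delta}{k}\le\frac{\delta(M+2)}k.
\]
Together with \eqref{eq:uk}, this gives $u(k)+(T-k)\Delta\le\delta(M+2)(1/\eps+1/q)\le\theta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:approx}.}
The sequence $u$ is nondecreasing, so $\Delta\ge0$. By Lemma~\ref{lem:line}, the largest index $j_*\le T$ with $u(j_*)\le\theta$ exists and is at least $k$. If $j+2\le j_*$, then by monotonicity every point $x$ in the integral \eqref{eq:second} has $R(x)\le\theta$. Lemma~\ref{lem:super} therefore shows that $u$ is convex on $\{0,\dots,j_*\}$. Consequently,
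\[
u(j)\ge u(k)+(j-k)\Delta
\]
for $j\le j_*$. The same inequality holds for $j>j_*$, because then $u(j)>\theta\ge u(k)+(T-k)\Delta$. Taking expectations proves \eqref{md}. By Lemma~\ref{lem:freeze}, $\HS_\eps(P_S\|Q)\ge\delta$ whenever $\E|S|\ge k$. Proposition~\ref{prop:reduce} gives the first claim.

For the second claim, note that $\HS_\eps(P_S\|Q)$ is continuous in $\sigma$, and nonincreasing by data processing. For $S=B$ it tends to $1$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$. So $\delta_\bal(\eps,\sigma_\bal)=\delta$. For $\sigma'$ slightly below $\sigma_\bal$, we have $\delta'=\delta_\bal(\eps,\sigma')>\delta$, and \eqref{eq:cond} holds for $(\sigma',\delta')$ by continuity. Thus, whenever $\E|S|\ge k$, we have $\HS_\eps(P_S\|Q)>\delta$ at noise $\sigma'$ and at every smaller noise level. It follows that $\sigma_\cM\ge\sigma'$. Letting $\sigma'\uparrow\sigma_\bal$ finishes the proof. \qed

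\paragraph{Proof of Corollary~\ref{cor:noise}.}
Take $\sigma=\sigma_\bal(\eps,\delta)$, and take $C$ large enough that $\delta<1/4$. We check that \eqref{eq:cond} holds strictly. Since $\delta\log(1/\delta)\le\sqrt\delta$, its left side is at most
\begin{equation}\label{eq:lhs}
12(1+\eps)\sqrt\delta\,\big/\min\{q,\eps\}.
\end{equation}
We use two observations. First, $\Phi(-a)\ge e^{-a^2}/3$ for $a\ge0$, because $\varphi(a+t)\ge e^{-a^2-t^2}/\sqrt{2\pi}$. Second, if $\log(dP/dQ)\ge\eps+1$ with $P$-probability at least $\frac12$, then $\HS_\eps(P\|Q)\ge\frac12(1-e^{-1})>\frac14$.

For (a), we may assume $\sigma>\sigma_0$. The log-likelihood ratio of the pair in \eqref{eq:sum} has median $\tau^2/2$ under $\cN(\tau,1)$, so $\tau^2<2(1+\eps)$. The ratio $\nu/\tau=\sigma^2(e^{3/\sigma^2}-e^{1/\sigma^2})$ decreases in $\sigma$, so it is bounded in terms of $\sigma_0$. Hence $\theta\ge\Phi(-1-3\nu)\ge e^{-C'(1+\eps)}$, with $C'$ depending only on $\sigma_0$. The quantity \eqref{eq:lhs} is at most $12(1+\eps)e^{-C(1+\eps)/2}$, which is smaller once $C$ is large.

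For (b), keeping one term of $L$ gives $f(y)\ge s\langle b,y\rangle-ks^2/2-\log\binom Tk$. Under $\gamma_b$, the right side has median $ks^2/2-\log\binom Tk$. Thus $ks^2<2\big(1+\eps+\log\binom Tk\big)$, and
\[
\theta\ge\Phi(-2s\sqrt k)\ge\tfrac13\,e^{-8(1+\eps)}\tbinom Tk^{-8}.
\]
Since $1/q\le\binom Tk$, this exceeds \eqref{eq:lhs} for a large universal $C$. In both cases, Theorem~\ref{thm:approx} applies. \qed

\end{document}
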